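# Antagonistic Control of Linear Systems with Several Detectors: Conservatism, Approximation and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input drives a stable, controllable, linear time-invariant system from rest. It maximizes a quadratic cost up to a stopping time of its choice, while keeping $M$ other quadratic costs below given thresholds. We show that the known semidefinite upper bound on the worst-case cost is exact for two constraints, can be inexact for three, and in the worst case is too large by a factor of order $\log M$. We then compute the cost itself. For rational data of bit length $L$, a deterministic algorithm decides whether the cost is finite and approximates it to relative error $\varepsilon$ in time $(M/\varepsilon)^{O(M)}L^{O(1)}$. The power of $L$ does not depend on $M$, and nothing is assumed about zeros, feedthrough or attack energy. Under the exponential time hypothesis, the exponent $O(M)$ cannot be replaced by $o(M)$. The main tool is a static result: the image of the unit ball under $M$ normalized rational quadratic forms can be approximated to additive error $\varepsilon$ in time $(1/\varepsilon)^{O(M)}L^{O(1)}$.

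## 1 Introduction

Consider the linear time-invariant (LTI) system

$$\dot x=Ax+Bu,\quad x(0)=0,\qquad y_i=C_ix+D_iu,\quad i=0,\dots,M, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. An *attack* is a horizon $T>0$ together with an input $u\in L_2[0,T]$. Its costs are $J_i=\int_0^T y_i^\top Q_iy_i\,dt$, where $Q_i\succeq0$. Given thresholds $\delta_j>0$, we study

$$V=\sup_{T,u}\ \{J_0 \mid J_j\le\delta_j,\ j=1,\dots,M\}. \tag{2}$$

This is the antagonistic control problem of Anand and Teixeira [1] over $\mathcal L_{2e}$, with the performance outputs stacked into $y_0$ and the horizon made explicit (see Remark 8).

**Example 1.** Suppose that a network has $M$ detectors, and that detector $j$ raises an alarm once its accumulated energy $J_j$ exceeds $\delta_j$. Then $V$ is the largest loss that an adversary can cause before the first alarm. ◁

Let $H_i=[C_i\ D_i]^\top Q_i[C_i\ D_i]$. In [1], $V$ is bounded above by the value of the semidefinite program (SDP)

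$$W=\inf_{\gamma\ge0,\ P\succeq0}\Big\{\sum_j\gamma_j\delta_j\ \Big|\ \begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}+H_0-\sum_j\gamma_jH_j\preceq0\Big\}. \tag{3}$$

The bound is exact for $M=1$. For $M>1$, its accuracy is left open in [1], where the lack of a general method for computing $V$ is also noted.

**Contributions:** We answer both questions for stable, controllable LTI systems. Table 1 lists the results.

First, $W=V$ for two detectors, and the largest possible ratio $W/V$ has order $\log M$ (Theorem 6).

Second, for rational data of bit length $L$, we approximate $V$ to relative error $\varepsilon$ in time $(M/\varepsilon)^{O(M)}L^{O(1)}$ (Theorem 13). This is the main result. Although (2) is nonconvex, the number of detectors affects only a factor that is independent of the plant. The proof removes the horizon (Theorem 9), and then confines the nonconvexity to a short list of subspaces whose dimension depends only on the accuracy (Lemma 10 and Theorem 11). The latter step applies to arbitrary quadratic forms.

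Third, under the exponential time hypothesis (ETH), the exponent is optimal up to a constant factor (Theorem 14).

*Table 1. Summary of results. LTI systems are stable and controllable, and algorithms take rational data.*

| Setting | Constraints | Result | Guarantee |
|---|---|---|---|
| LTI | $M\le2$ | Theorem 6 | $W=V$ |
| LTI | any $M$ | Theorem 6 | $W\le(2+o(1))(\ln M)V$; the order is attained |
| Static, $\sum_jF_j^2\preceq I$ | any $M$ | Theorem 11 | Additive error $\varepsilon$ in time $(1/\varepsilon)^{O(M)}L^{O(1)}$ |
| LTI | any $M$ | Theorem 13 | Relative error $\varepsilon$ in time $(M/\varepsilon)^{O(M)}L^{O(1)}$ |
| LTI, under ETH | large $M$ | Theorem 14 | No algorithm with time $f(M)(L/\varepsilon)^{o(M)}$ |

The SDP already misses the true value on a small system.

**Example 2.** Let $\dot x=-x+u$ in $\mathbb R^2$. Let $a_1,a_2,a_3$ be unit vectors at mutual angles of $120^\circ$, with unit normals $a_j^\perp$. Take $y_0=u$ and $y_j=(a_j^\top u,\ (a_j^\perp)^\top(u-2x))$, with unit weights and thresholds. Then $V=4/3$ and $W=2$, as verified in Example 7. ◁

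**Related works:** The case $M=1$ is the output-to-output gain [19]. For square-integrable inputs on $[0,\infty)$, Megretski and Treil [13] use time shifts to show that the S-procedure is lossless for any number of constraints. Their argument does not cover (2), since only one part of an attack can be placed at its end. Lipp and Boyd [12] study antagonistic control on a fixed horizon.

The static counterpart of (2) is quadratic maximization over concentric ellipsoids. Its SDP relaxation is exact for two constraints [16, 18] and has a logarithmic gap in general [14]. Theorem 6 transfers these arguments to trajectories. When $M$ is unrestricted, the static problem is hard to approximate [21].

The closest algorithms are those of Barvinok [2], Grigoriev and Pasechnik [7] and Bienstock [5]. They solve static problems with $M$ quadratic constraints, exactly or to high precision, in time polynomial in the dimension $n$. However, the degree grows with $M$: the bound in [7] is $n^{O(M)}$. To our knowledge, Theorem 11 is the first approximation scheme for this problem in which the degree is independent of $M$. It calls [7] only on small subspaces.

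Two of its ingredients have precedents. Kernels of linear combinations of the forms are central in [2, 7]. The principle that quadratic maps behave convexly on vectors spread over many directions appears in [3, 11]. The new step is the penalized problem in Lemma 10, which links the two. The basis in Theorem 9 is a generalized orthonormal basis [9], and the grouping of variables in Theorem 14 follows [17].

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ or operator norm, and $\partial=d/dt$. The index $i$ of a cost ranges over $0,\dots,M$, and $j$ over $1,\dots,M$. Real signals are identified with their two-sided Laplace transforms. Thus $H_2=L_2[0,\infty)$, and $P_+$ is the projection of $L_2=L_2(\mathbb R)$ onto it. Running times count bit operations, and "poly" denotes a polynomial of absolute degree. The accuracies $\varepsilon,\theta\le1/2$ are reciprocals of integers.

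## 2 Linear time-invariant systems

We keep the standing assumptions of [1].

**Assumption 3.** The matrix $A$ is Hurwitz and $(A,B)$ is controllable. ◁

The algorithms use the following standard facts about rational data of bit length $L$.

- **(P1)** A positive semidefinite matrix can be written in polynomial time as $C^\top C$ with $C$ rational. (Take an $LDL^\top$ factorization and write each pivot as a sum of rational squares, using binary expansions.)
- **(P2)** The Smith form of a matrix over $\mathbb Q[s]$ and its unimodular multipliers can be computed in polynomial time [22].
- **(P3)** The roots of a polynomial have modulus at most $2^{\mathrm{poly}(L)}$, and distinct roots are at least $2^{-\mathrm{poly}(L)}$ apart. They can be computed to $\beta$ bits, with multiplicities, in time $\mathrm{poly}(L,\beta)$ [4, 15].
- **(P4)** For symmetric $F$, a rational orthogonal $U$ and a rational diagonal $\Lambda$ with $\|F-U\Lambda U^\top\|\le2^{-\beta}$ can be computed in time $\mathrm{poly}(L,\beta)$. (Run Jacobi's method [6], write the approximate eigenbasis as a product of reflections, and round the reflection vectors.)

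By absorbing weights and thresholds into the outputs, we assume $Q_i=I$ and $\delta_j=1$. By (P1), this preserves rationality. Let $G_i$ be the transfer matrix from $u$ to $y_i$, and let $G=\operatorname{col}(G_0,\dots,G_M)$ have $p$ rows.

**Definition 4 (Reversed outputs).** The reversed output of an attack is the signal $t\mapsto\operatorname{col}_i\,y_i(T-t)$, extended by zero for $t>T$. The closure of the set of reversed outputs in $H_2^p$ is denoted by $\mathcal B$. For $y\in\mathcal B$, put $J_i(y)=\|y_i\|^2$ and $J=(J_0,\dots,J_M)$. ◁

Any two attacks can be given the same horizon by prepending zero input, so $\mathcal B$ is a linear space. By continuity and scaling, $V$ is the supremum of $J_0(y)$ over those $y\in\mathcal B$ with all $J_j(y)\le1$. In particular, if $V<\infty$, then

$$J_0(y)\le V\max_jJ_j(y),\qquad y\in\mathcal B. \tag{4}$$

### 2.1 Accuracy of the semidefinite bound

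For a controllable system, a quadratic supply rate has a nonnegative integral along every finite trajectory from rest if and only if it admits a storage function $x^\top Px$ with $P\succeq0$ [20]. Hence

$$W=\inf\Big\{\sum_j\gamma_j\ \Big|\ \gamma\ge0,\ J_0\le\sum_j\gamma_jJ_j\text{ on }\mathcal B\Big\}. \tag{5}$$

All our lower bounds use the following embedding of static problems.

**Lemma 5.** *Let $S_1,\dots,S_M$ be $n\times n$ matrices with $0\preceq S_j\preceq I$ and $\sum_jS_j\succ0$. Consider $\dot x=-x+u$, put $e=u-2x$, and take*

$$J_0=\int_0^T|u|^2dt,\qquad J_j=\int_0^T\big(u^\top S_ju+e^\top(I-S_j)e\big)dt.$$

*Then $V=\nu:=\max\{|\xi|^2\mid \xi^\top S_j\xi\le1\ \forall j\}$, and $W\ge n/\max_j\operatorname{tr}S_j$.*

**Proof.** For symmetric $S$, we have $u^\top Su-e^\top Se=2\partial(x^\top Sx)$. With $\eta=\int_0^T|e|^2dt$ and $\xi=\sqrt2\,x(T)$, this gives

$$J_0=\eta+|\xi|^2,\qquad J_j=\eta+\xi^\top S_j\xi. \tag{6}$$

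Since $\nu\ge1$, the constraints imply $J_0\le\eta+(1-\eta)\nu\le\nu$.

The dynamics can be written as $\dot x=x+e$. Every $\xi$ is therefore reached with arbitrarily small $\eta$: apply a small constant $e$ on $[0,1]$, then set $e=0$ and wait. Thus $V=\nu$. Letting $\eta\to0$ also shows that every $\gamma$ feasible in (5) satisfies $I\preceq\sum_j\gamma_jS_j$. Taking traces gives the bound on $W$. ∎

**Theorem 6.** *Under Assumption 3, the following hold.*

*(a) If $M\le2$, then $W=V$.*

*(b) In general $V\le W\le\rho_MV$, where $\rho_M\ge1$ solves $\rho-1-\ln\rho=2\ln M$. In particular, $\rho_M=(2+o(1))\ln M$.*

*(c) For each $M\ge5$, some system with $M$ detectors has $0<V<\infty$ and $W\ge\frac34\lfloor\log_5M\rfloor V$.*

**Proof.** The inequality $V\le W$ follows from (5), so suppose that $V<\infty$. Put $\rho=1$ if $M\le2$ and $\rho=\rho_M$ otherwise. We claim that every finite family $y^1,\dots,y^k\in\mathcal B$ satisfies

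$$\sum_lJ_0(y^l)\le\rho V\max_j\sum_lJ_j(y^l). \tag{7}$$

The vectors $\sum_lJ(y^l)$ form a convex cone. Given (7), the minimax theorem yields a probability vector $\pi$ with $J_0\le\rho V\sum_j\pi_jJ_j$ on $\mathcal B$. Then $W\le\rho V$ by (5).

For (a), let $\Gamma_i$ be the $2\times2$ Gram matrix of $y^1,y^2$ for the form $J_i$. Symmetric $2\times2$ matrices form a space of dimension three. Hence some symmetric $\Delta\ne0$ has $\operatorname{tr}\Gamma_j\Delta=0$ for all $j$ and $\operatorname{tr}\Gamma_0\Delta\ge0$. If $\Delta\succeq0$, then (4) forces $\operatorname{tr}\Gamma_0\Delta=0$, and we replace $\Delta$ by $-\Delta$.

Thus $\Delta$ has a negative eigenvalue, and $I+t\Delta=gg^\top$ for some $t>0$ and $g\in\mathbb R^2$. Replacing $y^1,y^2$ by $g_1y^1+g_2y^2$ preserves the total of each $J_j$ and does not decrease the total of $J_0$. Repeating this reduces (7) to (4).

For (b), let $M\ge3$. If the maximum in (7) is zero, use (4). Otherwise scale it to one. Let $y=\sum_lg_ly^l$ with independent standard Gaussian $g_l$. Then $J_j(y)=g^\top\Gamma_jg$ with $\Gamma_j\succeq0$ and $\operatorname{tr}\Gamma_j\le1$. For $t=(1-1/\rho)/2$,

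$$\mathbb E\exp(tJ_j(y))=\det(I-2t\Gamma_j)^{-1/2}\le(1-2t)^{-1/2}=\sqrt\rho .$$

Jensen's inequality gives $\mathbb E\max_jJ_j(y)\le(\ln M+\frac12\ln\rho)/t=\rho$. Taking expectations in (4) proves (7).

For (c), let $n=\lfloor\log_5M\rfloor$. Choose unit vectors $a_1,\dots,a_M$ forming a $\frac12$-net of the sphere in $\mathbb R^n$, with repetitions if needed. Then $\max_ja_j^\top\xi\ge\frac78|\xi|$ for all $\xi$. Lemma 5 with $S_j=a_ja_j^\top$ gives $1\le V\le64/49$ and $W\ge n$. ∎

**Example 7.** Example 2 is the system of Lemma 5 with $S_j=a_ja_j^\top$. The minimum of $\max_j(a_j^\top\xi)^2$ on the unit circle is $3/4$, so $V=4/3$. The lemma gives $W\ge2$. Since $\sum_jS_j=\frac32I$, (6) shows that $\gamma_j=2/3$ is feasible in (5). Hence $W=2$. ◁

**Remark 8.** The integrals in [1] are written over $[0,\infty)$, but the dissipativity theorem used there concerns all finite horizons. It is problem (2) for which the one-constraint SDP is exact. To see the difference, take $n=M=1$ and $S_1=1/2$ in Lemma 5, so that $V=W=2$. An input that keeps $J_1\le1$ forever has $x(t)\to0$, and by (6) its total cost is at most $1$. ◁

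### 2.2 Removing the horizon

A direct time discretization of (2) can have exponential size, because of widely separated time constants or lightly damped zeros. The next theorem avoids this by replacing the time delay with an all-pass filter adapted to the system.

**Theorem 9.** *Let Assumption 3 hold, let the data be rational of bit length $L$, and let $G\ne0$. In time $\mathrm{poly}(L,1/\theta)$ one can compute rational matrices $R_0,\dots,R_M\succeq0$ with $\sum_iR_i\preceq I$ such that:*

*(a) For every real vector $z$, some $y\in\mathcal B$ has $J_i(y)=z^\top R_iz$ for all $i$.*

*(b) For every $y\in\mathcal B$ with $\|y\|\le1/4$, some $z$ with $|z|\le1$ has $|J_i(y)-z^\top R_iz|\le\theta$ for all $i$.*

**Proof.** *Step 1: an isometric description of $\mathcal B$.* Time reversal replaces $G(s)$ by $G(-s)$. By causality and stability, $\mathcal B$ is the closure of $P_+G(-s)L_2^m$.

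Let $r$ be the normal rank of $G$. Clear the denominators of $G(-s)$ and apply (P2). This gives polynomial matrices over $\mathbb Q$ with

$$\begin{bmatrix}N&N'\end{bmatrix}^{-1}=\begin{bmatrix}N^+\\N^\perp\end{bmatrix}, \tag{8}$$

where the $r$ columns of $N$ span the column space of $G(-s)$ over $\mathbb R(s)$.

The matrix $\Phi(s)=N(-s)^\top N(s)$ is positive definite on the imaginary axis. By polynomial spectral factorization [23], $\Phi(s)=E(-s)^\top E(s)$ for a real square polynomial matrix $E$ with Hurwitz determinant. Then $\Psi=NE^{-1}$ is stable and satisfies $\Psi^*\Psi=I$ on the axis. In particular, it is proper.

We have $G(-s)=\Psi(s)X(s)$, where $X$ is bounded on the axis and has full row rank almost everywhere. Hence $XL_2^m$ is dense in $L_2^r$, and $\mathcal B$ is the closure of $P_+\Psi L_2^r$.

*Step 2: a block decomposition.* Let $\chi$ be the monic scalar multiple of $(s+1)\det E$, and put $k=\deg\chi$. Define

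$$b(s)=\chi(-s)/\chi(s),\qquad \mathcal K=H_2\ominus bH_2=\{q/\chi\mid\deg q<k\}.$$

Then $H_2=\bigoplus_{t\ge0}b^t\mathcal K$, and the first $d$ summands make up $\{q/\chi^d\mid\deg q<kd\}$. Set

$$\mathcal H_0=P_+\Psi(H_2^r)^\perp,\qquad \mathcal H_t=\Psi b^{t-1}\mathcal K^r\quad(t\ge1).$$

These spaces are mutually orthogonal, since multiplication by $\Psi$ is an isometry that maps $H_2^r$ into $H_2^p$.

The matrix $\chi\Psi$ is polynomial of degree at most $k$. It follows that $b(s)\Psi(-s)^\top$ is stable and proper, so $\mathcal H_0\perp bH_2^p$. It also follows that $\Psi\mathcal K^r\subset(\mathcal K\oplus b\mathcal K)^p$. Therefore

$$\mathcal B=\bigoplus_{t\ge0}\mathcal H_t,\qquad \mathcal H_0\subset\mathcal K^p,\qquad\mathcal H_t\subset(b^{t-1}\mathcal K\oplus b^t\mathcal K)^p\quad(t\ge1). \tag{9}$$

We draw two conclusions. If $|t-t'|\ge2$, then $\mathcal H_t$ and $\mathcal H_{t'}$ are orthogonal for every form $J_i$. For $t\ge1$, multiplication by $b$ maps $\mathcal H_t$ onto $\mathcal H_{t+1}$, and this multiplication preserves every $J_i$.

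*Step 3: shortening a trajectory.* Let $y\in\mathcal B$ with $\|y\|\le1/4$, and expand $y=\sum_ty^{(t)}$ according to (9). At the price of an error $\theta/8$ in each cost, assume that the sum is finite.

Put $h=1/\theta$. For $a\in\{0,\dots,h-1\}$, cut the sum between $t$ and $t+1$ whenever $t\equiv a\pmod h$. The total of $J_i$ over the resulting pieces differs from $J_i(y)$ by at most

$$\sum_{t\equiv a}\big(\|y^{(t)}\|^2+\|y^{(t+1)}\|^2\big).$$

Choose $a$ for which this is at most $2\|y\|^2/h\le\theta/8$.

Keep the first piece in place. By Carathéodory's theorem in $\mathbb R^{M+1}$, the other pieces can be replaced by at most $M+1$ of them, rescaled, without changing their total cost vector. Multiply the $l$-th retained piece by the integer power of $b$ that makes it start at block $l(h+1)$. The pieces are now separated by empty blocks, so their costs add.

Their sum $y'$ satisfies $\|y'\|\le1/4$ and $|J_i(y')-J_i(y)|\le\theta/4$. It lies in $\mathcal H_0\oplus\dots\oplus\mathcal H_{d-1}$, where $d=(M+2)(h+1)$. By (9), $\chi(\partial)^dy'=0$ for $t>0$.

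Since $N^\perp\Psi=0$, we also have $N^\perp(\partial)y'=0$ for $t>0$. Hence (8) gives

$$y'=N(\partial)w,\qquad w=N^+(\partial)y',\qquad\chi(\partial)^dw=0 .$$

*Step 4: rational exponents.* The roots $\lambda_l$ of $\chi$ are $-1$ and the left half-plane roots of $\det\Phi\in\mathbb Q[s]$. If $\lambda$ is a root of $\det\Phi$, then $-\bar\lambda$ is a different root. Thus $|\operatorname{Re}\lambda_l|\ge2^{-\mathrm{poly}(L)}$ by (P3). In time $\mathrm{poly}(L,\beta)$, we can therefore find a monic Hurwitz $\tilde\chi\in\mathbb Q[s]$ whose roots satisfy $|\tilde\lambda_l-\lambda_l|\le2^{-\beta}|\operatorname{Re}\tilde\lambda_l|$.

Put $\tilde w=(\chi/\tilde\chi)^dw$. Then $\tilde\chi(\partial)^d\tilde w=0$ for $t>0$, and

$$\|\tilde w-w\|\le\big((1+2^{-\beta})^{kd}-1\big)\|w\|.$$

We next bound $\partial$ on the space of scalar solutions of $(\chi\tilde\chi)^d(\partial)f=0$ in $L_2[0,\infty)$. The identity $2\operatorname{Re}\langle\partial f,f\rangle=-|f(0)|^2$ shows that $\partial+\partial^*$ has rank one. Its Frobenius norm thus equals the modulus of its trace, which is $2\sum|\operatorname{Re}\lambda|$, summed over the roots of $(\chi\tilde\chi)^d$. In an orthonormal basis that triangularizes $\partial$, the strictly upper triangular parts of $\partial$ and $\partial+\partial^*$ agree. Hence $\|\partial\|\le3\sum|\lambda|$.

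Consequently $N(\partial)$ and $N^+(\partial)$ have norm at most $2^{\mathrm{poly}(L,h)}$ on vectors of such solutions. With $\beta=\mathrm{poly}(L,h)$ large enough, $\tilde y=N(\partial)\tilde w$ satisfies $\|\tilde y-y'\|\le\theta/4$. It follows that $\|\tilde y\|\le1/2$ and $|J_i(\tilde y)-J_i(y)|\le\theta$.

*Step 5: the matrices.* Let $\mathcal S=\{N(\partial)w\mid\tilde\chi(\partial)^dw=0\}$, a space of signals on $t\ge0$. Extend such a $w$ smoothly to $\mathbb R$, vanishing for $t\le-1$. The extension satisfies $Nw=\Psi(Ew)\in\Psi L_2^r$, so $\mathcal S\subset\mathcal B$.

By (8), the initial derivatives of $w$ are coordinates on $\mathcal S$, which has dimension $rkd$. In these coordinates, the Gram matrix $R_i$ of $J_i$ solves a rational Lyapunov equation of polynomial size, and $\sum_iR_i\succ0$. A rational congruence, obtained by diagonalizing this sum and scaling by powers of two, gives $\frac14I\preceq\sum_iR_i\preceq I$.

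Part (a) follows from $\mathcal S\subset\mathcal B$. For (b), take the coordinate vector $z$ of $\tilde y$, which satisfies $|z|\le2\|\tilde y\|\le1$. ∎

The algorithm computes only $N$, $\tilde\chi$ and the Gram matrices. The spectral factor $E$ is needed only in the proof.

## 3 Static quadratic maps

In this section, $F_1,\dots,F_M$ are symmetric $n\times n$ matrices, possibly indefinite, with $\sum_jF_j^2\preceq I$. Put $F_0=I$ and

$$\mathcal F(X)=(\operatorname{tr}F_iX)_{i=0}^M,\qquad F(\gamma)=\sum_{i=0}^M\gamma_iF_i .$$

Since $\sum_iF_i^2\preceq2I$, the Cauchy–Schwarz inequality gives

$$\|F(\gamma)\|\le\sqrt2\,|\gamma|,\qquad|\mathcal F(zz^\top)-\mathcal F(ss^\top)|\le\sqrt2\,|z-s|\,|z+s|. \tag{10}$$

In particular, $|\mathcal F(X)|\le\sqrt2\operatorname{tr}X$ for $X\succeq0$.

Fix $0<\alpha\le1/16$ and let $\mathcal Y=\{Y\mid0\preceq Y\preceq\alpha^2I\}$. This set is convex, and its elements of bounded trace can be imitated by single random vectors. We therefore represent a point of the image as a rank-one part plus an element of $\mathcal Y$, and reward the second part slightly. The reward forces the rank-one part into a small spectral subspace.

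**Lemma 10.** *Let $c=\mathcal F(z_*z_*^\top)$ with $|z_*|\le1$. There exist $z\in\mathbb R^n$, $Y\in\mathcal Y$ and $\gamma\in\mathbb R^{M+1}$ such that:*

*(a) $\mathcal F(zz^\top+Y)=c+\gamma$, with $|\gamma|\le2\alpha$ and $|z|^2+\operatorname{tr}Y\le9/8$;*

*(b) $F(\gamma)z=0$;*

*(c) at most $2/\alpha^2$ eigenvalues of $F(\gamma)$ are smaller than $\alpha^2$.*

**Proof.** On $\mathbb R^n\times\mathcal Y$, minimize

$$f(z,Y)=\tfrac12|\mathcal F(zz^\top+Y)-c|^2-\alpha^2\operatorname{tr}Y .$$

A minimizer $(z,Y)$ exists because $\mathcal Y$ is compact and $F_0=I$. Put $\gamma=\mathcal F(zz^\top+Y)-c$.

The zeroth coordinate gives $|z|^2+\operatorname{tr}Y\le1+|\gamma|$. Since $f(z,Y)\le f(z_*,0)=0$, we have $|\gamma|^2\le2\alpha^2(1+|\gamma|)$. This implies $|\gamma|\le2\alpha$ and proves (a).

The gradient of $f$ in $z$ is $2F(\gamma)z$, which proves (b).

The first-order condition in $Y$ says that $Y$ minimizes $\operatorname{tr}\big((F(\gamma)-\alpha^2I)Y'\big)$ over $Y'\in\mathcal Y$. In an orthonormal eigenbasis of $F(\gamma)$, this objective is $\sum_l(\lambda_l-\alpha^2)Y'_{ll}$. Hence $Y_{ll}=\alpha^2$ whenever $\lambda_l<\alpha^2$. Since $\operatorname{tr}Y\le2$, (c) follows. ∎

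Neither the spectral cutoff nor the eigenvalue count in Lemma 10 depends on $n$. A grid for $\gamma$ whose mesh is independent of $n$ therefore suffices to find a small subspace that nearly contains $z$. Within that subspace we use the following theorem of Grigoriev and Pasechnik [7].

- **(P5)** Let $\mathcal Q:\mathbb R^d\to\mathbb R^k$ be a quadratic map and $\varphi$ a polynomial of degree at most two, with rational coefficients of bit length $L$. In time $(2d)^{O(k)}\mathrm{poly}(L)$, one can decide whether $\varphi\circ\mathcal Q$ has a real zero. If it does, one obtains a real univariate representation of such a zero, from which rational approximations follow by root isolation.

**Theorem 11.** *Let $F_1,\dots,F_M$ be rational symmetric matrices of total bit length $L$, with $\sum_jF_j^2\preceq I$. In time $(1/\varepsilon)^{O(M)}\mathrm{poly}(L)$, a deterministic algorithm lists rational vectors with the following property. For every $z_*$ with $|z_*|\le1$, some listed vector $\hat z$ satisfies*

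$$|\mathcal F(\hat z\hat z^\top)-\mathcal F(z_*z_*^\top)|\le\varepsilon .$$

**Proof.** Put $\alpha=\varepsilon/16$. For $0<\tau\le\alpha$, let $\mathcal N_\tau$ consist of the points of the lattice $(\tau/\lceil\sqrt{M+1}\rceil)\mathbb Z^{M+1}$ with norm at most $3$. Every vector of norm at most $2$ is within $\tau$ of $\mathcal N_\tau$. A volume comparison shows that $\mathcal N_\tau$ has $(1/\tau)^{O(M)}$ points.

The algorithm has four steps.

1. For each $\gamma'\in\mathcal N_{\alpha^3/4}$, use (P4) to find $F'=U\Lambda U^\top$ with $\|F'-F(\gamma')\|\le\alpha^3/8$. Let $S$ be the span of the columns of $U$ whose eigenvalues are below $\alpha^2/2$. Keep $S$ if $\dim S\le2/\alpha^2$.
2. For each kept $S$ and each $a\in\mathcal N_\alpha$, apply (P5) to the equation $|\mathcal F(ss^\top)-a|^2+t^2=25\alpha^2$ in $(s,t)\in S\times\mathbb R$. If it is solvable, round a solution to a rational $s$ with $|\mathcal F(ss^\top)-a|\le6\alpha$.
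3. For each $a'\in\mathcal N_\alpha$, find a rational $Y'\in\mathcal Y$ that minimizes $|\mathcal F(Y')-a'|$ to within $\alpha$. The ellipsoid method does this in polynomial time [8], since $\mathcal Y$ has explicit inscribed and circumscribed balls.
4. For each pair $(s,Y')$, write $Y'=\sum_lw_lw_l^\top$ by (P1). List $\hat z=s+\sum_l\sigma_lw_l$, where the signs $\sigma_l$ make $|\mathcal F(\hat z\hat z^\top)-\mathcal F(ss^\top+Y')|^2$ at most its mean over independent uniform signs. This quantity has degree four in the signs, so the method of conditional expectations finds them in polynomial time.

Each call to (P5) involves at most $2/\alpha^2+1$ variables and $M+2$ forms. The total time is therefore as stated.

To prove correctness, fix $z_*$ and take $c,z,Y,\gamma$ from Lemma 10. Choose $\gamma'$ within $\alpha^3/4$ of $\gamma$. By (10), $\|F'-F(\gamma)\|\le\alpha^3/2$. Weyl's inequality and Lemma 10(c) show that the corresponding $S$ is kept.

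Lemma 10(b) gives $|F'z|\le\alpha^3|z|/2$. Since $F'\succeq\frac{\alpha^2}2I$ on its invariant subspace $S^\perp$, the projection $s_0$ of $z$ onto $S$ satisfies $|z-s_0|\le\alpha|z|$. By (10), $|\mathcal F(zz^\top)-\mathcal F(s_0s_0^\top)|\le4\alpha$.

Choose $a$ within $\alpha$ of $\mathcal F(zz^\top)$, and $a'$ within $\alpha$ of $\mathcal F(Y)$. The vector $s_0$ shows that Step 2 succeeds. Steps 2 and 3 return $s$ and $Y'$ with

$$|\mathcal F(ss^\top)-\mathcal F(zz^\top)|\le7\alpha,\qquad|\mathcal F(Y')-\mathcal F(Y)|\le3\alpha .$$

Hence $|\mathcal F(ss^\top+Y')-c|\le12\alpha$. In particular, $|s|^2+\operatorname{tr}Y'\le2$.

Finally, the mean in Step 4 equals

$$\sum_i\Big(4\sum_l(s^\top F_iw_l)^2+2\sum_{l\ne l'}(w_l^\top F_iw_{l'})^2\Big).$$

Using $Y'\preceq\alpha^2I$ and $\sum_iF_i^2\preceq2I$, we bound it by

$$\sum_i\big(4s^\top F_iY'F_is+2\operatorname{tr}(F_iY'F_iY')\big)\le8\alpha^2|s|^2+4\alpha^2\operatorname{tr}Y'\le16\alpha^2 .$$

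The listed vector thus satisfies $|\mathcal F(\hat z\hat z^\top)-c|\le4\alpha+12\alpha=\varepsilon$. ∎

## 4 Computing the worst-case cost

### 4.1 An approximation scheme

We first bracket $V$. The finiteness test below is a form of the familiar conditions on zeros and relative degrees [1, 19]. What we need from it is the quantitative bound.

**Lemma 12.** *Under Assumption 3 and for rational data, one can decide in polynomial time whether $V=0$, $V=\infty$, or neither. In the last case, $|\log V|\le\mathrm{poly}(L)$.*

**Proof.** If $G_0=0$, then $V=0$. Otherwise $G_0(s)c\ne0$ for some integer $s\in[1,n+1]$ and some coordinate vector $c$. The input $c\exp(st)$ on $t\le0$ gives $V\ge|G_0(s)c|^2/|G(s)c|^2\ge2^{-\mathrm{poly}(L)}$.

Write $G=\operatorname{col}(G_0,G_{\mathrm m})$. Substitute $s=(1-\zeta)/(1+\zeta)$, which maps the unit disc onto the right half-plane. By (P2), the column space of $G$ has a polynomial basis $\operatorname{col}(N_0(\zeta),N_{\mathrm m}(\zeta))$ with full column rank at every $\zeta$.

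Suppose that $V<\infty$. For complex $c$ and $\operatorname{Re}s>0$, apply (4) to the real and imaginary parts of the input $c\exp(st)$ and add. This gives $|G_0(s)c|^2\le V|G_{\mathrm m}(s)c|^2$. Hence $|N_0(\zeta)c|^2\le V|N_{\mathrm m}(\zeta)c|^2$ for all $c$, first at all but finitely many points of the disc, and then on the closed disc by continuity. So $N_{\mathrm m}$ has full column rank on the closed disc. This condition can be tested by (P2) and (P3).

Conversely, suppose that it holds. The Smith form gives a left inverse $N_{\mathrm m}^+$ of polynomial bit length with no poles in the closed disc. As a function of $s$, the matrix $H=N_0N_{\mathrm m}^+$ is stable and proper, and $G_0=HG_{\mathrm m}$. Apply (P3) to the product of its denominator in $\zeta$ with the reciprocal polynomial. This shows that its poles are at least $2^{-\mathrm{poly}(L)}$ from the circle. By causality, $V\le M\|H\|_\infty^2\le2^{\mathrm{poly}(L)}$. ∎

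**Theorem 13.** *Let (1)–(2) have rational data of bit length $L$ and satisfy Assumption 3. A deterministic algorithm with running time*

$$(M/\varepsilon)^{O(M)}\,\mathrm{poly}(L)$$

*decides whether $V$ is finite. If it is, the algorithm returns a rational $v$ with $(1-\varepsilon)v\le V\le(1+\varepsilon)v$.*

**Proof.** By Lemma 12, assume that $0<V<\infty$. We construct a test for a rational level $v>0$ that accepts whenever $V>v$, and accepts only if $V\ge(1-\varepsilon)v$.

Divide the objective by $v$ and apply (P1), so that $v=1$. Choose

$$\kappa=\frac1{16(M+1)},\qquad\theta=\frac{\varepsilon\kappa}4 .$$

Compute $R_0,\dots,R_M$ by Theorem 9. Since $\sum_iR_i^2\preceq\sum_iR_i\preceq I$, Theorem 11 applies to these $M+1$ matrices. Run it with accuracy $\theta$, and accept if some listed vector satisfies

$$\hat z^\top R_0\hat z\ge\kappa-2\theta,\qquad\hat z^\top R_j\hat z\le\kappa+2\theta\quad\forall j. \tag{11}$$

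If (11) holds, then Theorem 9(a) and (4) give $V\ge(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$.

Conversely, if $V>1$, then scaling gives $y\in\mathcal B$ with $J_0(y)=\kappa$ and all $J_j(y)\le\kappa$. This $y$ has norm at most $1/4$. By Theorem 9(b) and Theorem 11, some listed vector satisfies (11).

Apply the test to the levels $v=(1+\varepsilon)^l$ with $|l|\le\mathrm{poly}(L)/\varepsilon$. By Lemma 12, the lowest level is accepted and the highest is rejected. Return an accepted level whose successor is rejected.

All levels and matrices have bit length $\mathrm{poly}(L,M/\varepsilon)$, and $1/\theta=O(M/\varepsilon)$. This gives the stated time. ∎

### 4.2 Optimality of the exponent

By the sparsification lemma [10], ETH implies that there is a constant $c_0>0$ such that 3SAT with $q$ clauses cannot be decided in time $O(2^{c_0q})$.

**Theorem 14.** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $M$, no algorithm performs the task of Theorem 13 in time $O((L/\varepsilon)^{cM})$. This holds even for $A=-I$ and $B=I$.*

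**Proof.** Let $k=\lfloor M/10\rfloor$, and take a formula with $q$ clauses.

*Step 1: grouping.* A clause with literal values $l_1,l_2,l_3\in\{0,1\}$ is satisfied exactly when $l_1+l_2+l_3=1+b_1+b_2$ for some $b_1,b_2\in\{0,1\}$. This gives $q$ equations in at most $5q$ binary variables.

Split the variables into $k$ groups, padded to equal size. Label the assignments to each group by $a\in\{1,\dots,K\}$, where $K=2^{\lceil5q/k\rceil}$.

Split the equations into $k$ groups of size at most $\lceil q/k\rceil$, and add those in each group with weights $1,4,4^2,\dots$. Each residual is an integer of modulus at most $3$, so a weighted sum vanishes only if all its residuals do. The formula is therefore satisfiable exactly when some labels $a_1,\dots,a_k$ solve

$$\sum_{l=1}^kw_g(l,a_l)=0,\qquad g=1,\dots,k. \tag{12}$$

Here the $w_g(l,a)$ are explicit integers of modulus at most $\Omega=2^{O(q/k+1)}$.

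*Step 2: few quadratic equations.* Let $z$ consist of variables $x_{l,a},t_l,s_l$ and one slack variable. On the sphere $|z|^2=3k$, impose the $5k$ equations

$$\sum_ax_{l,a}^2=1,\qquad t_l^2=1,\qquad\sum_a\frac aKx_{l,a}^2=t_ls_l,$$

$$\sum_a\frac{a^2}{K^2}x_{l,a}^2=s_l^2,\qquad\frac1\Omega\sum_{l,a}w_g(l,a)x_{l,a}^2=0 .$$

After the constant $1$ is replaced by $|z|^2/(3k)$, they take the form $z^\top E_hz=0$, $h=1,\dots,5k$, with $E_h$ symmetric and $\|E_h\|\le1$.

A solution of (12) gives a solution on the sphere. Take $x_{l,a_l}=t_l=1$ and $s_l=a_l/K$, set the other $x_{l,a}$ to zero, and adjust the slack.

Conversely, suppose that all equations hold on the sphere within $\eta\le1/2$. Then $1/2\le t_l^2\le3/2$ and $s_l^2\le2$. Expanding the square gives

$$\sum_ax_{l,a}^2\,(t_la/K-s_l)^2=O(\eta).$$

All labels except one, say $a_l$, satisfy $|t_la/K-s_l|\ge1/(4K)$. Hence $(x_{l,a}^2)_a$ is within $O(K^2\eta)$, in the $\ell_1$ norm, of the indicator of $a_l$. The integers on the left of (12) then have modulus $O(k\Omega K^2\eta)$. They vanish when $\eta$ is a sufficiently small constant multiple of $1/(k\Omega K^2)$.

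Put $\mu=\min_{|z|=1}\max_h|z^\top E_hz|$. We have shown that $\mu=0$ if the formula is satisfiable. Otherwise $\mu\ge\Delta$, where $1/\Delta$ is a positive integer of size $O(k^2\Omega K^2)$.

*Step 3: the system.* Apply Lemma 5 to the $10k$ matrices $(I\pm E_h)/2$, repeating some to obtain $M$ detectors. Then $V=2/(1+\mu)$. So $V=2$ for a satisfiable formula, and $V\le2-\Delta$ otherwise. Accuracy $\varepsilon=\Delta/8$ distinguishes the two cases.

For fixed $k$, both the construction time and $L/\varepsilon$ are $O(2^{Cq/k})$, with an absolute constant $C$. Since $M\le20k$, the supposed algorithm decides 3SAT in time $O(2^{Cq/k}+2^{20cCq})$. This contradicts ETH when $c<c_0/(20C)$ and $k>C/c_0$. ∎

In particular, ETH excludes the running time $f(M)\,\mathrm{poly}(L,1/\varepsilon)$ for every function $f$.

## 5 Conclusion

For stable, controllable LTI systems with quadratic costs, the dissipativity bound of [1] gives the exact loss before the first alarm when there are at most two detectors. With more detectors, it can be conservative by a factor of order $\log M$. For rational data, the true loss can be approximated in time $(M/\varepsilon)^{O(M)}\mathrm{poly}(L)$, and under ETH the exponent must grow linearly in $M$.

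These are complexity results: the constant in the exponent has not been optimized, and the algorithm has not been implemented. Sign-constrained inputs and nonlinear dynamics are not covered, since the proofs use the linearity of $\mathcal B$.
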